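# A Short Proof of the Dedieu–Smale Lower Bounds for Continuation Methods

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION AND MAIN RESULTS

This note concerns the number of steps needed to follow a zero of a polynomial system
$$f:\mathbb C^{n+1}\to\mathbb C^m,\qquad m\le n,$$
whose components are homogeneous of degrees $d_1,\dots,d_m$. We write $\mathscr H_d$ for the space of these systems and $D=\max d_j$. Our purpose is to give a short, self-contained proof of the two lower bounds of Dedieu and Smale [3].

Let $x\ne0$. When $Df(x)|_{x^\perp}$ is onto, its Moore–Penrose inverse $R=(Df(x)|_{x^\perp})^\dagger$ sends $w\in\mathbb C^m$ to the shortest $v\in x^\perp$ with $Df(x)v=w$. Shub's projective Newton map [6] is $N_f(x)=x-Rf(x)$, and Smale's invariants [9], in their homogeneous form, are
$$\beta(f,x)=\frac{\|Rf(x)\|}{\|x\|},\qquad
\gamma(f,x)=\max\left(1,\ \|x\|\max_{l\ge2}\left\|R\,\frac{D^lf(x)}{l!}\right\|^{1/(l-1)}\right),$$
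and $\alpha(f,x)=\beta(f,x)\gamma(f,x)$. Multilinear maps carry the operator norm. If $Df(x)|_{x^\perp}$ is not onto, the three invariants are infinite. They are unchanged when $x$ is rescaled, and $N_f(\lambda x)=\lambda N_f(x)$. Distances are measured in projective space:
$$d_R(x,y)=\arccos\frac{|\langle x,y\rangle|}{\|x\|\,\|y\|}.$$

As in [3], take $\alpha_0=1/137$; other thresholds are treated in Remark 2. A *Newton continuation method sequence* (NCM sequence) of complexity $k\ge1$ consists of nonzero systems $f_0,\dots,f_k\in\mathscr H_d$ and nonzero vectors $\zeta_0,\dots,\zeta_k$ with $f_i(\zeta_i)=0$, such that
$$\alpha(f_i,\zeta_{i-1})\le\alpha_0\quad\text{with associated zero }\zeta_i,\qquad 1\le i\le k.$$
The *associated zero* is the limit, up to a scalar, of the iterates of $N_{f_i}$ started at $\zeta_{i-1}$.

Upper bounds for the number of continuation steps, in terms of the degree and the condition number, go back to Shub and Smale [8]. They were refined by Shub [7] and by Dedieu, Malajovich, and Shub [1]. The lower bounds of [3] are the following two theorems, which we state with explicit constants.

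**THEOREM 1.** *Every NCM sequence $(f_i,\zeta_i)$, $0\le i\le k$, satisfies*
$$k\ \ge\ 120\,\max\left(1,\frac{D-1}2\right)d_R(\zeta_0,\zeta_k).$$

*Remark 1.* The proof in [3] gives a constant just under $79$. No universal constant can reach $138$. Indeed, for $m=n=D=1$, the pairs $f_0=z_1$, $\zeta_0=(1,0)$ and $f_1=z_1-\alpha_0z_0$, $\zeta_1=(1,\alpha_0)$ form an NCM sequence with $d_R(\zeta_0,\zeta_1)=\arctan\alpha_0>1/138$.

The second bound involves the singular set
$$\Sigma_f=\{y\ne0:\ \operatorname{rank}Df(y)<m\}.$$
The distance to the empty set is taken to be infinite.

**THEOREM 2.** *Every NCM sequence $(f_i,\zeta_i)$, $0\le i\le k$, satisfies*
$$k\ \ge\ 34\,\frac{d_R(\zeta_0,\zeta_k)}{k^{-1}\sum_{i=1}^kd_R(\zeta_i,\Sigma_{f_i})}.$$

**COROLLARY 1.** *If an NCM sequence has $d_R(\zeta_i,\Sigma_{f_i})\le\varepsilon$ for $1\le i\le k$, then $k\ge34\,\varepsilon^{-1}d_R(\zeta_0,\zeta_k)$.*

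Dedieu and Smale work with $\gamma(f_i,\zeta_i)$, at the end of each step. They bound it below through a singular value decomposition and a spectral radius estimate. They then use three lemmas to compare it with $\gamma(f_i,\zeta_{i-1})$, which is the quantity in the hypothesis. They also import the alpha-theorem and the gamma-theorem of Dedieu and Shub [2].

We work only with $\gamma(f_i,\zeta_{i-1})$. This is possible because the inequality $\gamma\ge(D-1)/2$ holds at every point, zero or not, as one sees by testing Euler's identity on a single vector. The matrix decomposition, the comparison of $\gamma$ at two points, and the gamma-theorem all drop out. From the alpha-theorem we need only a bound on the distance travelled by the Newton iterates. Linear convergence suffices for that, and we prove it directly.

The individual tools have earlier sources. Identity (2) below is computed in coordinates, at a zero, in [3, Proposition 1]. As we recall it, Lairez [5, Section 2.5] derives the lower bound on $\gamma$ for a single equation from Euler's identity. Estimate (1) and its use to detect full rank are standard in alpha-theory; see [9] and [3, Lemma 2]. The derivative in the radial direction is handled by Euler's identity in [1, Lemma 3.6], where it is bounded by the condition number. The iteration in Proposition 3 is in the classical style of Graves [4]. None of these results is assumed in the proofs.

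## 2. PROOFS OF THEOREMS 1 AND 2

We compare $\gamma(f,x)$ in turn with the degree, with the distance to $\Sigma_f$, and with the distance to the associated zero.

Fix $f\in\mathscr H_d$ and $x$ with $Df(x)|_{x^\perp}$ onto, scaled so that $\|x\|=1$. Write $\alpha,\beta,\gamma$ for the invariants of $(f,x)$. The map $R$ is an isomorphism from $\mathbb C^m$ onto a subspace $V\subset x^\perp$, and $Df(x)R=I$. Put
$$g=R\circ f:\ \mathbb C^{n+1}\to V.$$
Then $\|g(x)\|=\beta$ and $\|D^lg(x)\|\le l!\,\gamma^{l-1}$ for $l\ge2$. Moreover, $Dg(x)|_{x^\perp}$ is the orthogonal projection onto $V$. If $u=\gamma\|y-x\|<1$, Taylor's formula gives
$$\|Dg(y)-Dg(x)\|\le\sum_{l\ge2}l\,u^{l-1}=\frac1{(1-u)^2}-1.\tag{1}$$

**PROPOSITION 1.** $\gamma\ge\max(1,(D-1)/2)$.

*Proof.* Let $\Delta=\operatorname{Diag}(d_j)$. Euler's identity, applied to the first partial derivatives of $f$, reads $D^2f(x)(x,v)=(\Delta-I)Df(x)v$. Hence
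$$D^2g(x)(x,Rw)=R(\Delta-I)w,\qquad w\in\mathbb C^m.\tag{2}$$
Take for $w$ the coordinate vector of an equation of degree $D$. The right side is $(D-1)Rw$, and the left side has norm at most $2\gamma\|Rw\|$. Since $Rw\ne0$, we get $D-1\le2\gamma$. The bound $\gamma\ge1$ is part of the definition. ∎

**PROPOSITION 2.** $d_R(x,\Sigma_f)\ge u_0/\gamma$, *where* $u_0=1-1/\sqrt2$.

*Proof.* Suppose $d_R(x,y)<u_0/\gamma$. Rescaling $y$ does not change the rank of $Df(y)$, so we may assume that $y$ is the orthogonal projection of $x$ on $\mathbb Cy$. Then $\|y-x\|=\sin d_R(x,y)<u_0/\gamma$, and (1) gives $\|Dg(y)-Dg(x)\|<1$. As $Dg(x)$ is the identity on $V$, the map $Dg(y)=R\,Df(y)$ is injective on $V$. Thus $Df(y)$ has rank $m$. ∎

**PROPOSITION 3.** *If $\alpha\le1/137$, the sequence $x_0=x$, $x_{p+1}=N_f(x_p)$ is defined and converges to a zero $\zeta\ne0$ of $f$, and*
$$d_R(x,\zeta)\le\frac1{120\,\gamma}.$$

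*Proof.* By Euler's identity and (2) with $w=f(x)$,
$$Dg(x)x=R\Delta f(x)=g(x)+D^2g(x)(x,g(x)).$$
This vector has norm at most $\beta+2\alpha\le1$. On $x^\perp$ the map $Dg(x)$ is an orthogonal projection, so $\|Dg(x)\|\le2$.

Let $B$ be the closed ball of radius $2\beta$ about $x$. For every $y\in B$, (1) gives
$$\|Dg(y)-Dg(x)\|\le(137/135)^2-1<0.03.$$
Fix $y\in B$, and let $P$ be the orthogonal projection onto $y^\perp$. For $v\in V$ we have $\langle v,x\rangle=0$. Since $\beta\le1/137$, it follows that
$$\|Pv-v\|=\frac{|\langle v,y-x\rangle|}{\|y\|}\le\frac{2\beta}{1-2\beta}\|v\|\le0.015\|v\|.$$
Therefore
$$\|Dg(y)Pv-v\|\le\|(Dg(y)-Dg(x))Pv\|+\|Dg(x)(Pv-v)\|\le0.06\|v\|.$$
So $Dg(y)P$ restricts to an automorphism of $V$ whose inverse has norm at most $1/0.94$. In particular $Df(y)|_{y^\perp}$ is onto. The Newton step $h=N_f(y)-y$ is the shortest solution in $y^\perp$ of $Dg(y)h=-g(y)$. Comparing it with the solution of the form $Pv$, $v\in V$, we get
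$$0.94\|h\|\le\|g(y)\|.\tag{3}$$
If $y+h$ also lies in $B$, then
$$\|g(y+h)\|=\left\|\int_0^1\big(Dg(y+th)-Dg(y)\big)h\,dt\right\|\le0.06\|h\|.\tag{4}$$

Put $L_p=\sum_{q<p}\|x_{q+1}-x_q\|$. We show by induction that $x_p$ is defined, lies in $B$, and satisfies
$$0.88\,L_p+\|g(x_p)\|\le\beta.$$
This is clear for $p=0$. If it holds for $p$, then $x_{p+1}$ is defined, and (3) gives
$$0.88\,L_{p+1}+0.06\|x_{p+1}-x_p\|\le\beta.$$
Hence $x_{p+1}\in B$, and (4) completes the induction.

The sequence thus has total length at most $\beta/0.88$. It converges to a point $\zeta\in B$, which is nonzero, and $f(\zeta)=0$ by (4). For $\theta=d_R(x,\zeta)$ we have
$$\sin\theta\le\|x-\zeta\|\le\frac{\beta}{0.88}\le\frac1{120.56\,\gamma}.$$
Then $\cos\theta\ge0.999$, and $\theta\le\tan\theta\le1/(120\gamma)$. ∎

*Proofs of Theorems 1 and 2.* For $1\le i\le k$, put $\gamma_i=\gamma(f_i,\zeta_{i-1})$ and $\delta_i=d_R(\zeta_{i-1},\zeta_i)$. Propositions 1 and 3, applied to $(f_i,\zeta_{i-1})$, give
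$$120\max\left(1,\frac{D-1}2\right)\delta_i\le120\,\gamma_i\delta_i\le1.$$
Since $120u_0>35$, Propositions 2 and 3 give
$$d_R(\zeta_i,\Sigma_{f_i})\ge\frac{u_0}{\gamma_i}-\delta_i\ge\frac{34}{120\,\gamma_i}\ge34\,\delta_i.$$
Sum each of these inequalities over $i$ and use $d_R(\zeta_0,\zeta_k)\le\sum_i\delta_i$. The first yields Theorem 1. The second yields Theorem 2, and with it Corollary 1. ∎

*Remark 2.* The alpha-theorem of [2], quoted as Theorem 3 in [3], provides a threshold $\alpha_0$ with the following property: if $\alpha(f,x)\le\alpha_0$, the Newton iterates of $x$ converge to a zero $\zeta$ with $d_R(x,\zeta)\le\sigma\beta(f,x)$, where $\sigma=\sum_{l\ge0}2^{1-2^l}=1.6328\ldots$. If this is granted, as it is in [3], then $\gamma_i\delta_i\le\sigma\alpha_0$ and Proposition 3 can be omitted. For any such threshold, Proposition 1 and the triangle inequality then prove Theorem 1 with constant $1/(\sigma\alpha_0)$. Proposition 2 proves Theorem 2 with constant $u_0/(\sigma\alpha_0)-1$, provided $\sigma\alpha_0<u_0$, a condition also used in [3, Lemma 3].
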